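# Space, update time and retrieval time of linear sketches for $F_2$-based frequent items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the joint trade-off between three costs of a linear sketch that finds $F_2$-based frequent items over general update streams: the number $m$ of counters stored, the number $s$ changed by an update, and the number $t$ read during retrieval. For constant accuracy and failure probability, our upper and lower bounds have the same $s$ and agree in $m$ and $t$ up to polylogarithmic factors. The algorithm is a weighted form of the random dyadic method of Ganguly, Singh and Shankar. The lower bound covers all structures consisting only of linear counters, with no bound placed on the frequencies. As a consequence, with $n^{\Omega(1)}$ counters and $t$ at least a fixed power of $\log n$, the optimal update cost is $\log_\lambda(\log n/\log t)\pm O(1)$, where $\lambda=(1+\sqrt3)/2$.

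## 1 Introduction

Streams with negative frequencies often arise as differences, for instance between the traffic of two days or of two sites. Each stream is summarized by linear counters, and the summaries are subtracted when a query arrives. An update pays for each counter that it changes, and a query pays for each counter that it fetches.

Ganguly, Singh and Shankar [8] made dyadic search work on such streams by permuting the items and giving them random signs. They bound the space, update time and retrieval time of their algorithm. We ask how far these three costs can be reduced together.

**Data streaming model.** A record $(i,\Delta)$, with $i\in[n]$ and $\Delta\in\mathbb Z$, adds $\Delta$ to the frequency $f_i$. The vector $f\in\mathbb Z^n$ is arbitrary, and $F_2=\sum_i f_i^2$.

An *$(m,s,t)$-sketch* stores $Af$, where $A$ is a random $m\times n$ integer matrix with at most $s$ nonzero entries per column. Its retrieval procedure knows $A$ and reads at most $t$ entries of $Af$, chosen adaptively. The structures of [8] have this form.

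**Problem definition.** Let $0<\phi<\epsilon<1$. Following [8], the problem $\mathrm{ApproxFreq}_2(\epsilon,\phi)$ asks for a set containing every $i$ with $f_i^2\ge\epsilon F_2$ and no $i$ with $f_i^2<(\epsilon-\phi)F_2$. For each $f\neq0$, the answer must be correct with probability $1-\delta$. By default, $\delta=1/3$.

**Contributions.** For $t,m\ge1$, define $N_l=N_l(t,m)$ and $\rho_l$ by $N_0=\rho_0=1$ and

$$N_l=t\,N_{l-1}\,\rho_{l-1},\qquad \rho_l=\sqrt{\min(tN_{l-1},\,m)}\qquad(l\ge1).\tag{1}$$

We show that $N_s(t,m)$ is essentially the largest domain that an $(m,s,t)$-sketch can handle.

1. If $t\le m$ and $n\le N_s(t,m)$, then $s$ counter changes per update suffice, after $m$ and $t$ are multiplied by $(2s/\phi\delta)^{O(1)}$ (Theorem 1).
2. If $n^{-1/2}\le\epsilon\le1/2$ and $\phi\le\epsilon/2$, then every $(m,s,t)$-sketch for the problem satisfies $n\le N_s(O(s^{13}t\log n),m)$ (Theorem 2).

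For example, take constant $\epsilon,\phi$ and $s=5$. A five-level interval tree reads about $n^{1/5}$ counters. The optimum is $n^{1/11+o(1)}$ reads, attained with $n^{1/2+o(1)}$ counters. The least possible space is $n^{1/7+o(1)}$.

The model matters for the lower bound. Unbounded frequencies prevent several counters from being packed into one. Nonlinear indexes, such as a heap on the counters, are excluded; unlike counters, they cannot be subtracted at query time. We do not optimize the dependence on $\epsilon,\phi,\delta$.

## 2 Review

### 2.1 Review: algorithms

Dyadic search [7] descends a tree of intervals, following those of large frequency. Raising the branching factor to $n^{1/s}$ leaves $s$ levels [6]. On general streams, frequencies inside an interval can cancel. The algorithm of [8] deals with this by random permutations, random signs and a CountSketch [5] at each level. For constant parameters, each of its three costs is $O(\log n\log\log n)$.

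The ExpanderSketch [13] uses $O(\epsilon^{-1}\log n)$ words, $O(\log n)$ update time and $\epsilon^{-1}\mathrm{polylog}\,n$ query time, with high probability. Its space is optimal [11].

The closest algorithmic idea to ours is due to Indyk, Price and Woodruff [10]. They read part of an item's index from the ratio of two weighted sums, and observe that the noise falls as the candidate set shrinks. Each pair of their adaptive measurements raises the signal-to-noise ratio to the power $3/2$. We use both ideas. Our counters are fixed in advance, and each intermediate counter takes part in two consecutive ratios.

### 2.2 Review: lower bounds

Larsen, Nelson and Nguyen [12] bound the update time of non-adaptive cell-probe algorithms, a model more general than ours. For polynomially small failure probability, their bound is $\Omega(\sqrt{\log n/\log m})$. It does not involve retrieval time and is constant when $m=n^{\Omega(1)}$.

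Price and Woodruff [14] show that finding a spike in Gaussian noise takes $\Omega(\log\log n)$ adaptive measurements, with no limit on column sparsity. We use the same kind of input. To our knowledge, the joint dependence on $m,s,t$ has not been determined before.

Our proof borrows spread sets from work on sunflowers (see [2]). It also uses two standard facts about a finite family of vectors $v_j$ in a space of dimension at most $d$.

* **Spanners** [4]. Some subfamily of at most $d$ vectors expresses every $v_j$ with coefficients in $[-1,1]$. A basis of maximum volume has this property, by Cramer's rule.
* **Leverage.** The leverage of $j$ is the least value of $\|c\|_2^2$ subject to $v_j=\sum_{j'}c_{j'}v_{j'}$. The leverages sum to at most $d$, since they form the diagonal of a projection. The minimizing $c$ gives equal coefficients to equal vectors.

## 3 Algorithm Weighted Dyadic

Let $t\le m$ and $n\le N_s(t,m)$. Put $G=(Cs/\phi\delta)^{12}$ for a large constant $C$. Let $b$, $H$ and $R_l$ be the least powers of two that are at least $Gt$, $2G^2m$ and $\rho_l$, respectively. Then $H\ge Gb$, and the $R_l$ are nondecreasing.

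Enlarge the domain to size $n'=\prod_{l=1}^s bR_{l-1}\ge n$. Let $\pi$ be a random invertible affine map of the field with $n'$ elements. Cut the binary representation of $\pi(i)$ into digits

$$\pi(i)=(p_1,w_1,\ldots,p_s,w_s),\qquad 0\le p_l<b,\quad 0\le w_l<R_{l-1}.$$

In particular, $w_1=0$. The *level-$l$ interval* of $i$ is the dyadic interval given by the prefix ending in $p_l$. The number of such intervals is

$$M_l=b^lR_0\cdots R_{l-2}\ \ge\ GtN_{l-1}\ \ge\ G\rho_l^2 .$$

Two distinct items share a level-$l$ interval with probability at most $1/M_l$.

Table 1 has one counter for each of its $b$ intervals. For $l\ge2$, table $l$ has $H$ counters, and a pairwise independent hash function assigns the level-$l$ intervals to them. Let $\xi_i$ be four-wise independent signs. All these random choices are independent of one another.

A record $(i,\Delta)$ adds $(R_{l-1}+w_l)\,\xi_i\Delta$ to the counter of its level-$l$ interval, for each $l=1,\dots,s$. Thus the position of a counter carries the digit $p_l$, and its weight carries $w_l$.

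Retrieval reads table 1 and computes the sum $\hat F_2$ of its squared entries. For each nonzero entry whose square is at least $(\epsilon-\phi/2)\hat F_2$, it runs the following procedure.

```
procedure Descend(p_1)
  v := entry p_1 of table 1;  w_1 := 0
  for l = 2 to s
     read the counters of the b intervals (p_1, w_1, ..., w_{l-1}, p)
     p_l := the p whose counter y is largest in absolute value
     w_l := round(y / v) - R_{l-1}      (return NIL if out of range)
     v   := y / (R_{l-1} + w_l)
  return the preimage under π of (p_1, w_1, ..., p_s, w_s)
```

The last assignment in the loop replaces the frequency estimate by a more accurate one. This allows the next weight to carry a longer digit.

### 3.1 Analysis

Scale $f$ so that $F_2=1$.

**Lemma 1.** *If $|f_i|\ge\phi/4$, then* Descend, *started at the first digit of $\pi(i)$, returns $i$ with probability $1-O(s/\phi^2G)$.*

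*Proof.* Let $x=\xi_if_i$, and write the level-$l$ counter of $i$ as $(R_{l-1}+w_l)\,x\,(1+e_l)$. Weights within a table differ by a factor of at most two. Averaging first over the signs gives

$$\mathsf E[(xe_l)^2]\le4\left(\frac1{M_l}+\frac1H\right)\le\frac{32}{GR_l^2}.$$

Hence $|e_l|\le1/(20R_l)$, except with probability $O(1/\phi^2G)$.

For $l\ge2$, consider the other $b-1$ intervals that extend the correct prefix. With probability at least $1-b/H\ge1-1/G$, none shares the counter of $i$. The contributions of the items $j\ne i$ to their counters have total second moment at most $4(1/b+b/H)\le8/G$. So all these counters are smaller than $|x|/2$ in absolute value, except with probability $O(1/\phi^2G)$.

Suppose these events hold at every level. Inductively, step $l$ begins with the correct prefix and with $v=x(1+e_{l-1})$. It selects the correct $p_l$, and

$$\left|\frac yv-(R_{l-1}+w_l)\right|\le2R_{l-1}\frac{|e_l|+|e_{l-1}|}{1-|e_{l-1}|}<\frac12 .$$

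So $w_l$ is correct, and the new value of $v$ is $x(1+e_l)$. □

**Lemma 2.** *With probability $1-O(\phi^{-4}G^{-1/3})$, the table-1 counter of every item with $f_i^2\ge\epsilon$ is selected, and every selected counter contains an item with $|f_i|\ge\max(\sqrt{\epsilon-\phi},\,\phi/4)$.*

*Proof.* Call an item *large* if $f_i^2\ge G^{-1/3}$. Some two large items share a counter with probability at most $G^{2/3}/b\le G^{-1/3}$.

Let $Y_r$ be the contribution of the other items to counter $r$. Four-wise independence gives $\sum_r\mathsf E Y_r^4\le G^{-1/3}+3/b$. Also, $\hat F_2$ has mean $1$ and variance at most $2/b$, as in [1, 15]. So with the stated probability the large items are separated, every $|Y_r|$ is at most $\phi/16$, and $|\hat F_2-1|\le\phi/16$.

Put $\kappa=\sqrt{\epsilon-\phi/2}$. Then $\kappa\ge\phi/2$, and $\kappa$ is at distance at least $\phi/4$ from both $\sqrt\epsilon$ and $\sqrt{\epsilon-\phi}$. The selection threshold on absolute values is within $\phi/16$ of $\kappa$. Therefore each frequent item's counter is selected, and each selected counter contains a large item with $|f_i|\ge\kappa-\phi/8$. □

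At most $2/\epsilon$ counters are selected, and at most $16/\phi^2$ items have $|f_i|\ge\phi/4$. A union bound gives the following theorem.

**Theorem 1.** *Let $1\le t\le m$ and $n\le N_s(t,m)$. Weighted Dyadic solves $\mathrm{ApproxFreq}_2(\epsilon,\phi)$ with probability $1-\delta$ at the following costs, where $G=(Cs/\phi\delta)^{12}$.*

| Resource | Cost |
|---|---|
| Space | $O(sG^2m)$ counters, with integer weights of magnitude $O(\sqrt m)$ |
| Update | $s$ counters changed |
| Retrieval | $O(sGt/\epsilon)$ counters read |

*Each counter access needs $O(1)$ hash evaluations and arithmetic operations.* □

## 4 Lower bound

The main difficulty is that retrieval may read counters that do not contain the frequent item, and use them to subtract noise from those that do. We show that column sparsity limits this subtraction.

Let $i$ be uniform in $[n]$, let $\ln g$ be uniform in $[\ln3,\ln6]$, and let $Z\sim N(0,I_n/n)$, all independently. With $\mathbf e_i$ the $i$th unit vector, the hard input is

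$$f=g\,\mathbf e_i+Z.$$

Throughout, $n$ is sufficiently large. We first pass from integer inputs to this real input. Quantitative transfers of this kind appear in [9]. A limiting argument suffices here, and it preserves $s$ and $t$.

**Lemma 3.** *Suppose an $(m,s,t)$-sketch solves $\mathrm{ApproxFreq}_2(\epsilon,\phi)$, with $n^{-1/2}\le\epsilon\le1/2$ and $\phi\le\epsilon/2$. Then for one of its matrices $A$, some deterministic procedure reads at most $t$ entries of $Af$ and outputs $i$ with probability at least $0.6$.*

*Proof.* With probability at least $0.99$, we have $f_i^2>F_2/2$ and $f_j^2<\epsilon F_2/2$ for all $j\ne i$. For large $q$, the same holds for $f'=\lfloor qf\rfloor$ with probability at least $0.98$. The only correct answer for $f'$ is then $\{i\}$.

We simulate access to $Af'$. When counter $c$ is requested, read $(Af)_c$. Consider the values $(Az)_c$ over all $z\in\mathbb Z^n$ consistent with the earlier answers. Return the one nearest to $q(Af)_c$, breaking ties downward.

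Fix $A$, $i$ and a sequence of requests. The rule commutes with integer translations of $qf$. Its answers are therefore entries of $A(f'+z')$, where $z'\in\mathbb Z^n$ takes finitely many values and depends only on $qf-f'$.

Since $f$ has a density, two things hold in total variation as $q\to\infty$: the fractional part $qf-f'$ becomes independent of $f'$, and the law of $f'$ becomes invariant under each fixed translation. So the distance between the simulated and true answers tends to zero.

The probability of an adaptive transcript equals the probability of the same answers to its fixed request sequence. There are finitely many such sequences, so the adaptive transcripts also converge. Average over $A$ and $i$, take $q$ large, and fix the best matrix and coins. □

### 4.1 Sets that retrieval cannot resolve

Fix $A$ and the procedure. Let $a_j$ be column $j$ of $A$. Item $j$ *uses* counter $c$ if $A_{cj}\ne0$. For a set $S$ of counters, $y|_S$ denotes $y$ with its entries outside $S$ set to zero. For $y\in\mathbb R^m$, define

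$$\|y\|_D=\min\{\sqrt n\,\|z\|_2:\ (Az)|_D=y|_D\},\qquad \|y\|=\max_{|D|\le t}\|y\|_D ,$$

where $\min\emptyset=\infty$. Both functions are homogeneous and satisfy the triangle inequality.

Call $j$ *ordinary* if its leverage among the columns of $A$ is at most $10m/n$. At least $0.9n$ items are ordinary, and each satisfies $\|a_j\|\le\sqrt{10m}$.

The next lemma is the usual chain-rule argument for adaptive measurements (compare [3]).

**Lemma 4.** *For all $y_0,y\in\mathbb R^m$, the transcripts of the procedure on $y_0+AZ$ and on $y_0+y+AZ$ are at total variation distance at most $\|y\|/2$.*

*Proof.* Extend the procedure arbitrarily to all counter vectors, and assume $\|y\|<\infty$. Given the earlier answers, the next answer is Gaussian in both cases, with the same variance. This variance and the difference of the two means depend only on the sequence of counters requested.

Along a sequence that reads the set $D$, the conditional relative entropies therefore sum to the relative entropy for reading $D$ non-adaptively. That is $\|y\|_D^2/2\le\|y\|^2/2$. Apply the chain rule and Pinsker's inequality. □

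Set

$$d=s+1,\qquad\theta=\frac1{1000d},\qquad\eta=\frac1{4d},\qquad K=100dt,\qquad Q=16d^3 .$$

A *kernel* of a nonempty item set $P$ is a set $S$ of counters used by all its items, so $|S|\le s$. We consider two properties of a pair $(P,S)$.

* It is *spread* if $|P|\ge100d$ and each counter outside $S$ is used by at most $|P|/K$ items of $P$.
* It is *aligned with centre $u$* if each $j\in P$ has a scalar $\alpha_j\in[1,e^{|S|\theta}]$ with $\big\|\alpha_ja_j|_S-u\big\|\le4|S|\theta$.

Alignment passes to subsets of $P$.

**Lemma 5.** *If $(P,S)$ is spread and aligned, then, conditioned on $i\in P$, the procedure outputs $i$ with probability at most $0.04$.*

*Proof.* Let $\mathcal E$ be the event that the procedure outputs $i$ or reads a counter outside $S$ that $i$ uses. We change the counter vector $ga_i+AZ$ in three steps.

First replace $g$ by $g\alpha_i$. This changes $\Pr[\mathcal E]$ by at most $\ln\alpha_i/\ln2\le0.002$.

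Next replace $a_i$ by $a_i|_S$. This does not change $\Pr[\mathcal E]$, since the two executions agree until $\mathcal E$ occurs.

Finally replace $g\alpha_ia_i|_S$ by $gu$. By Lemma 4, this changes $\Pr[\mathcal E]$ by at most $0.012$.

The transcript is now independent of $i$, so $\mathcal E$ has probability at most $1/|P|+t/K\le0.02$. □

### 4.2 Finding spread and aligned sets

Let $T=C_1td^{11}\log n$ for a large constant $C_1$. In this subsection, $N_l$ and $\rho_l$ are given by (1) with $T$ in place of $t$. Assume

$$s\le\log n,\qquad m\le sn,\qquad n\ge4000d^2N_s.\tag2$$

An *$l$-class* is an aligned pair $(P,S)$ of ordinary items, with centre $u$, such that

$$|S|=l,\qquad|P|\ge\frac n{10N_l},\qquad\|u\|\le16Q\rho_l .$$

**Lemma 6.** *Under (2), the items of every $l$-class contain either a spread and aligned set, or an $l'$-class with $l<l'\le s$.*

*Proof.* Let $(P,S)$ be the class, with centre $u$ and scalars $\alpha_j$.

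*Step 1: splitting into spread blocks.* Build a tree with root $(P,S)$. At a node $(U,S')$, start with $U'=U$ and repeat the following while $|U'|\ge\eta|U|$.

* If some counter $c\notin S'$ is used by more than $|U'|/K$ items of $U'$, move these items from $U'$ to a new child with kernel $S'\cup\{c\}$.
* Otherwise, declare $U'$ a *block* with kernel $S'$, and stop.

Discard $U'$ if it becomes smaller than $\eta|U|$. Process the children recursively. There are at most $d$ depths, so at most $d\eta|P|=|P|/4$ items are discarded.

A node or block at depth $k$ has size $M\ge\eta(\eta/K)^k|P|$. For $k\ge1$, the choice of $T$ gives $n/M\le T^kN_l\le TN_{l+k-1}$. Hence

$$\min(n/M,\,m)\le\rho_{l+k}^2.\tag3$$

These size bounds and (2) show that every block has at least $100d$ items, so every block is spread. A block at depth $0$ is also aligned, and then we are done. Assume from now on that there is no such block.

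For $j$ in a block $B$ with kernel $S_B$, put

$$v_j=u+\alpha_ja_j|_{S_B\setminus S}.$$

Then $\big\|v_j-\alpha_ja_j|_{S_B}\big\|\le4l\theta\le1$. Call $j$ *$D$-clean* if it uses no counter of $D\setminus S_B$.

We will use the following bound twice. Let $U$ be a set of $M$ items. Suppose that for every $D$ with $|D|\le t$ we can write $y=\sum_jz_jv_j$, where $z$ is supported on $D$-clean items of $U$ and $\|z\|_2\le Q/\sqrt M$. Then

$$\|y\|\le8Q\sqrt{\min(n/M,\,m)}.\tag4$$

Indeed, $\|z\|_1\le Q$, and for clean $j$ the vectors $a_j$ and $a_j|_{S_B}$ agree on $D$. So $\|y\|_D\le\|\sum_jz_j\alpha_ja_j\|_D+Q$. The first term is at most $2Q\sqrt{n/M}$ by definition. It is also at most $2Q\sqrt{10m}$, because the items are ordinary. This proves (4).

*Step 2: representations inside a block.* The vectors $v_j$ of a block $B$ span at most $d$ dimensions. Remove a spanner from them, then a spanner of the remaining vectors, and so on, $\lfloor|B|/2d\rfloor$ times. Call the remaining items *survivors*. There are at least $|B|/2$ of them.

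For any $D$ with $|D|\le t$, at most $t|B|/K=|B|/100d$ items of $B$ are not $D$-clean. So at least $|B|/8d$ of the removed spanners are entirely clean. Each expresses every survivor with coefficients in $[-1,1]$. Averaging these disjoint representations shows:

$$\text{each survivor is a combination of $D$-clean vectors of $B$, with coefficients of size}\le 8d/|B|.\tag5$$

By (3) and (4), every survivor of a block at depth $h$ satisfies

$$\|v_j\|\le8Q\rho_{l+h}.\tag6$$

*Step 3: a triangular system.* Let $B$ be a block at depth $h$, and let $c_1,\dots,c_h$ be the counters added along its path. Put

$$V_k=\mathrm{span}(u,\mathbf e_{c_1},\dots,\mathbf e_{c_k}).$$

This space depends only on the ancestor of $B$ at depth $k$.

Choose a spanner of the survivors. Write its vectors in terms of $u,\mathbf e_{c_1},\dots,\mathbf e_{c_h}$, with coefficient $1$ on $u$. Take these coefficient vectors as the columns of a square matrix of order $h+1$, padding with zero columns. Multiplication on the right by a suitable orthogonal matrix makes it upper triangular.

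The new columns give vectors $b_k(B)\in V_k$, for $0\le k\le h$. Each is a combination of at most $d$ survivors with coefficients in $[-1,1]$. Since orthogonal maps preserve length, every survivor can be written as

$$v_j=\sum_{k=0}^h\gamma_{jk}\,b_k(B),\qquad|\gamma_{jk}|\le d.\tag7$$

Moreover, $b_0(B)$ is $u$ times a scalar of size at most $d$.

*Step 4: representations across blocks.* Consider a node $U$ at depth $k\ge1$. To each item of each block $B\subseteq U$, assign the vector $b_k(B)$. All these vectors lie in the same space $V_k$. Mark the items whose leverage in this family exceeds $d/(\eta|U|)$. At most $\eta|U|$ items are marked.

Over all nodes, at most $|P|/4$ items are marked, and the items of a block are marked together. So some block $B$ is unmarked. Fix it, and let $h\ge1$ be its depth.

Let $U$ be its ancestor at depth $k$, where $1\le k\le h$. The leverage bound gives

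$$b_k(B)=\sum_{B'\subseteq U}|B'|\,c_{B'}\,b_k(B'),\qquad\sum_{B'}|B'|\,c_{B'}^2\le\frac{4d^2}{|U|}.$$

Given $D$, statement (5) expresses each $b_k(B')$ through $D$-clean vectors of $B'$, with coefficients of size at most $8d^2/|B'|$. Substituting gives a representation $z$ of $b_k(B)$ with $|z_j|\le8d^2|c_{B'}|$ for $j\in B'$. Thus $\|z\|_2\le Q/\sqrt{|U|}$.

By (3) and (4), $\|b_k(B)\|\le8Q\rho_{l+k}$. Including the case $k=0$ from Step 3, we have

$$\|b_k(B)\|\le r_k:=16dQ\rho_{l+k}\qquad(0\le k\le h).$$

*Step 5: the new class.* We give each survivor $j$ of $B$ a scalar $\beta_j$ and a label.

* If $|\gamma_{jh}|\le\theta/r_h$, set $\beta_j=1$ and record "small".
* Otherwise, choose $\beta_j\in[1,e^\theta)$ so that $|\beta_j\gamma_{jh}|$ is an integer power of $e^\theta$, and record $\beta_j\gamma_{jh}$.
* In both cases, for each $k<h$, also record which interval of a fixed grid of width $\theta/(dr_k)$ contains $\beta_j\gamma_{jk}$.

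By (2) and (7), the number of labels is at most

$$L=O(d\log n)\prod_{k=0}^{h-1}O(d^7)\,\rho_{l+k}.$$

Rescaling has removed the largest factor, $\rho_{l+h}$, from this product.

Let $P'$ be the survivors with the most common label. By the choice of $T$,

$$|P'|\ge\frac{\eta(\eta/K)^h|P|}{2L}\ge\frac n{10N_l\,T^h\rho_l\cdots\rho_{l+h-1}}=\frac n{10N_{l+h}}.$$

Any $j,j'\in P'$ satisfy $\|\beta_jv_j-\beta_{j'}v_{j'}\|\le3\theta$: the coordinates $k<h$ contribute at most $\theta$ in total, and coordinate $h$ contributes at most $2\theta$.

Fix $j'\in P'$ and put $u'=\beta_{j'}v_{j'}$. By (6), $\|u'\|\le16Q\rho_{l+h}$. For each $j\in P'$ we have $\beta_j\alpha_j\in[1,e^{(l+1)\theta}]$ and

$$\big\|\beta_j\alpha_ja_j|_{S_B}-u'\big\|\le4l\theta e^\theta+3\theta\le4(l+1)\theta .$$

Hence $(P',S_B)$ is an $(l+h)$-class. □

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all sufficiently large $n$. Let $n^{-1/2}\le\epsilon\le1/2$ and $\phi\le\epsilon/2$. If an $(m,s,t)$-sketch solves $\mathrm{ApproxFreq}_2(\epsilon,\phi)$ with probability at least $2/3$ for each nonzero $f\in\mathbb Z^n$, then*

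$$n\le N_s(Cs^{13}t\log n,\ m).$$

*Proof.* The claim is immediate if $s>\log n$. Otherwise, take the matrix and procedure of Lemma 3. Since $N_s$ is monotone in $m$, we may delete unused counters and assume $m\le sn$.

Suppose that $n\ge4000d^2N_s(T,m)$. Any set of at least $n/10$ ordinary items is a $0$-class, with $S=\emptyset$ and $u=0$. Repeated use of Lemma 6 finds a spread and aligned subset of it.

Remove such subsets until fewer than $n/10$ ordinary items remain. The removed sets are disjoint and cover at least $0.8n$ items. By Lemma 5, the procedure succeeds with probability at most $0.2+0.04$, contradicting Lemma 3.

Therefore $n<4000d^2N_s(T,m)\le N_s(4000d^2T,m)$. □

## 5 Comparison

In this section, $\epsilon\le1/2$ and $\phi\le\epsilon/2$ are constants. Taking logarithms in (1), Theorems 1 and 2 give all the exponents for fixed $s$.

**Corollary 1.** *Fix $s$ and $0<\tau\le\mu\le1$. Define $x_0=0$, $x_1=\tau$ and*

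$$x_{l+1}=x_l+\tau+\tfrac12\min(x_{l-1}+\tau,\ \mu).$$

*An $(n^{\mu+o(1)},s,n^{\tau+o(1)})$-sketch for $\mathrm{ApproxFreq}_2(\epsilon,\phi)$ exists if and only if $x_s\ge1$.* □

Space is least when $\tau=\mu$, which gives $\mu=2/(3s-1)$.

Retrieval is cheapest when the cap $\mu$ has no effect. Then $x_l=\nu_l\tau$, where

$$\nu_0=0,\qquad\nu_1=1,\qquad\nu_{l+1}+3=(\nu_l+3)+\tfrac12(\nu_{l-1}+3).$$

Thus $\nu_s=\Theta(\lambda^s)$, where $\lambda=(1+\sqrt3)/2$ is the positive root of $\lambda^2=\lambda+\frac12$. The least retrieval exponent is $1/\nu_s$. For $s\ge2$, attaining it needs space exponent $(\nu_{s-2}+1)/\nu_s$.

| $s$ | Plain $s$-level interval tree | Least space | Least retrieval | Space needed for least retrieval |
|---|---|---|---|---|
| 2 | 1/2 | 2/5 | 2/5 | 2/5 |
| 3 | 1/3 | 1/4 | 2/9 | 4/9 |
| 4 | 1/4 | 2/11 | 4/29 | 14/29 |
| 5 | 1/5 | 1/7 | 1/11 | 1/2 |
| 6 | 1/6 | 2/17 | 8/129 | 22/43 |

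**Fig. 1.** Exponents of $n$. The plain tree has the same exponent for space and retrieval.

**Corollary 2.** *Let $\log^{C}n\le t\le m\le n$, for a large constant $C$. The least $s$ for which an $(m,s,t)$-sketch solves $\mathrm{ApproxFreq}_2(\epsilon,\phi)$ is $\Omega(\log n/\log m)$ and satisfies*

$$\log_\lambda\frac{\log n}{\log t}-O(1)\ \le\ s\ \le\ \log_\lambda\frac{\log n}{\log t}+O\!\left(\frac{\log n}{\log m}\right).$$

*Proof.* For the lower bounds, we may assume $s\le\log n$. Theorem 2 then gives $n\le N_s(T,m)$ with $T=t^{O(1)}$. Both bounds follow, since $N_s(T,m)\le\min\{T^{\nu_s},(T\sqrt m)^s\}$.

For the upper bound, apply Theorem 1 with $\sqrt t$ and $\sqrt m$. The cap in (1) is reached after $\log_\lambda(\log m/\log t)+O(1)$ levels. Each further level multiplies $N_l$ by at least $m^{1/4}$. The overhead $s^{O(1)}$ is at most $\sqrt t$ when $C$ is large. □

Within polylogarithmic space, a linear sketch can therefore improve the update cost of [8] by a factor of order $(\log\log n)^2$, and no more. With $n^{\Omega(1)}$ counters and polylogarithmic retrieval, the update cost falls to $\Theta(\log\log n)$, and Corollary 2 fixes it up to an additive constant.

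## 6 Conclusions

For constant accuracy and failure probability, one randomly permuted dyadic tree with weighted counters attains the optimal trade-off between space, update cost and retrieval cost among linear sketches for $F_2$-based frequent items, up to polylogarithmic factors in space and retrieval. We leave open the sharp dependence on $\epsilon,\phi,\delta$ and the corresponding three-way trade-off for $F_1$.
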